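\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\vspace{5pt}\noindent\textbf{#1}}
\newcommand{\Aim}{\mathsf{Aim}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\turn}[2]{\langle #1,#2\rangle}

\title{A Shared Clock Suffices for Aggregation of Memoryless Robots with a Binary Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinberg and Solovey (2025) proved that no single memoryless controller aggregates every swarm of differential-drive robots whose only input is a binary line-of-sight sensor. They left open which capabilities would make the task possible. We show that a shared clock is enough. We construct one sequence of such controllers, fixed in advance and played by all robots in unison, that brings any number $n$ of robots from any initial state of diameter $D$ into a ring of touching discs, in time polynomial in $n$ and $D$. The robots have no additional sensor, no randomness and no knowledge of $n$ or $D$. We assume noise-free motion, blocking collisions, and a sensor that is read once per control cycle, where the cycle has any fixed length. The swarm is aggregated for a fraction of time tending to one, and it can be stopped in an aggregated state if bounds on $n$ and $D$ are known. A variant of the sequence brings the swarm arbitrarily close to any prescribed shape, from all initial positions and almost all initial headings.
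\end{abstract}

\section{Introduction}
Swarm robotics asks how little an individual robot needs in order for a group to complete a task. Aggregation, in which scattered robots must form one connected cluster, is the standard test case.

Gauci et al.~\cite{gauci} proposed an extremely weak robot for this task. It is a disc with two wheels and one sensor, which reports whether another robot lies straight ahead. Its controller is \emph{bimodal}: it consists of one pair of wheel speeds for each of the two readings. Their controller aggregates large swarms in experiments, but Daymude et al.~\cite{daymude} found states in which it deadlocks. Steinberg and Solovey~\cite{steinberg} then proved that every bimodal controller fails from some initial state. They concluded that the robots need stronger capabilities, and proposed to determine which.

The known positive results do not answer this question. Controllers with memory have been evolved for the same sensor, with experimental support~\cite{evolving}. Barel et al.~\cite{barel} prove gathering for randomized point agents that sense a half-plane and do not collide. For opaque discs that do collide, Czyzowicz et al.~\cite{czyzowicz} gather up to four robots, and Agathangelou et al.~\cite{fat} gather any number. The latter algorithm is asynchronous, but its robots know $n$, measure the positions of all visible robots, and compute with those positions. For the binary line-of-sight sensor, we know of no deterministic strategy that has been proved to aggregate every swarm, even with unlimited memory. The main difficulty is occlusion. A surrounded robot reads the same bit in every direction, and a robot on the boundary may be unable to tell that it is on the boundary.

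\para{Contribution.} We keep the robots, the sensor and the bimodal controllers, and let the controller change with time according to a fixed \emph{schedule}. Motion is noise-free, and the robots read their sensors at the ticks of a common clock.
\textbf{(i)} One schedule aggregates every number of robots from every initial state in polynomial time, with the discs in exact contact (Theorem~\ref{thm:main}).
\textbf{(ii)} For any prescribed shapes, one for each $n$, some schedule forms them with vanishing error from all positions and almost all headings (Theorem~\ref{thm:shape}). This includes the compact clusters sought in~\cite{daymude}.
\textbf{(iii)} Both results rest on a general lemma. A schedule can make a memoryless robot use its own heading as a register, and turn to a free direction selected by any computation with logarithmic memory on its surroundings (Lemma~\ref{lem:aim}).

The schedule receives no information about the swarm, so it can be stored on the robots or broadcast by a blind transmitter. Our polynomials have large degree. The results determine what is possible and are not meant as a practical design.

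Several ideas have precedents. Time-varying feedback overcomes Brockett's obstruction to stabilizing a single vehicle~\cite{brockett,coron}, and blind global signals can gather particles with the help of walls~\cite{tilt}. Oblivious robots that measure coordinates and compute can store data in their positions~\cite{turing,polygon}. The plan of first spreading into convex position and then closing up is due to~\cite{fat}. The new ingredients are the use of a single sensor bit to operate the register, and a way to open a dense cluster using that bit alone.

\section{Preliminaries and Problem Definition}
There are $n\ge2$ identical robots in the plane, which we identify with $\mathbb C$. Robot $i$ is a closed disc of radius $1$ with center $z_i$ and heading $\theta_i$. The discs never overlap. The \emph{diameter} of a set of robots is that of their centers. A state is \emph{aggregated} if the union of the discs is connected. This is the definition of~\cite{steinberg} with zero padding, and it implies aggregation for every positive padding.

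We write $e(\beta)$ for the unit vector with angle $\beta$. A direction $\beta$ is \emph{occupied} for robot $i$ if the ray from $z_i$ along $e(\beta)$ meets another disc, and \emph{free} otherwise. The sensor reads $1$ if $\theta_i$ is occupied and $0$ if it is free. A robot at distance $d$ occupies a closed arc of directions of half-width
\[
\psi(d):=\arcsin(1/d)\le\pi/6 .
\]

A bimodal controller is a vector $(v_{l,0},v_{r,0},v_{l,1},v_{r,1})\in[-1,1]^4$ of normalized wheel speeds for the readings $0$ and $1$. A \emph{schedule} is an infinite sequence $u_1,u_2,\dots$ of bimodal controllers, and a \emph{word} is a finite one. Time is divided into control cycles of a fixed length $\tau>0$. At the start of cycle $t$ every robot reads its sensor, and it applies the corresponding speeds of $u_t$ until the cycle ends. No reading is kept beyond its cycle.

We only ask robots to stand, turn on the spot, or drive straight. As in~\cite{steinberg}, there is no noise, slipping or pushing. Our results hold for every trajectory that obeys two rules.
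\begin{enumerate}
\item A robot told to stand or turn does so and is not displaced.
\item A robot told to drive straight keeps its heading and moves in the commanded direction, at a speed between zero and the commanded speed. It has the commanded speed at almost every time at which it touches no robot in the closed half-plane toward which it is driving.
\end{enumerate}

\begin{problem}\label{prob}
Find one schedule under which, for every $n\ge2$ and every initial state, the swarm is aggregated at some finite time.
\end{problem}

The problem of~\cite{steinberg} asks for a constant schedule. Its impossibility proof is unaffected by the control cycle, because in each counterexample either the readings or the positions never change.

We use the following notation. The controller $\turn ab$ turns a robot counterclockwise by $a$ on reading $0$ and by $b$ on reading $1$. The controller $\Step(\ell)$ drives forward by $\ell$ on reading $0$ and stands still on reading $1$. These controllers exist when $|a|,|b|,\ell$ are small enough. Unconditional turns and drives of any size are obtained by using several cycles. Implicit constants depend only on $\tau$, the top wheel speed and the distance between the wheels.

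\section{Aiming a robot without memory}
A \emph{test} with $M$ samples and size $S$ decides whether to accept a direction $\beta$. Its input consists of the readings in the directions $\beta+2\pi k/M$, for $0\le k<M$. It has at most $S$ states, starts in a fixed state, and takes at most $S$ steps. In each step it reads one predetermined sample and updates its state by an arbitrary table, which may depend on the step. The last state determines acceptance. In particular, a procedure that stores $O(\log M)$ bits and makes $M^{O(1)}$ passes over the samples is a test of size $M^{O(1)}$.

\begin{lemma}\label{lem:aim}
Let $T$ be a test of size $S$ with $M$ samples, where $M$ is a sufficiently large power of two. There is a word $\Aim(T)$ of length polynomial in $M$ and $S$, made of turns by dyadic multiples of $2\pi$, with the following property. If $n\le M$ and the diameter is at most $M/10$, then every robot ends either \emph{parked}, facing an occupied direction, or \emph{aimed}, facing a free direction accepted by $T$. A robot ends aimed whenever it has an interval of length $6\pi/M$ of free accepted directions.
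\end{lemma}

\begin{proof}
Let $q$ be a power of two of order $MS$, large enough for the computation below, and let $G=Mq$. Fix a robot. We measure turns in units of $2\pi/G$, so its heading moves on a cycle of $G$ \emph{cells}. Nobody translates, so each cell is permanently free or occupied. Every disc occupies an arc of length at least $20/M$. Hence every maximal run of occupied cells has at least $3q$ cells.

Let $\Probe(c;a,b)$ denote a turn by $c$, followed by $\turn ab$ and a turn by $-c$. It takes cell $p$ to $p+a$ if $p+c$ is free, and to $p+b$ otherwise. All conditional turns below have size at most $q$, so they fit in one cycle. Call an occupied cell an \emph{anchor} if the $q+1$ cells before it are free. Suppose for now that the robot has an anchor.

\para{Finding an anchor.} Repeat the pair $\Probe(0;0,1)$, $\Probe(-q;0,1)$ a total of $G$ times. The robot advances one cell at a time until $p$ and $p-q$ are both free, and then stays. The cells between them are then free as well. Now $G$ repetitions of $\turn10$ bring the robot to an anchor $A$. This search leads from an anchor to the next anchor, and from any cell of the free run preceding an anchor to that anchor.

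\para{The register.} Say that the robot \emph{holds} $m$ if it is at cell $A+m$. For $0\le m,c<q$, the cell $A+m-c$ is occupied exactly when $m\ge c$. Let $w=q/2$. Any function $f$ from $\{0,\dots,w-1\}$ to itself can be applied to the held value as follows. Turn by $w$, and then execute
\[
\Probe(-c;\,0,\,f(c-w)-c)
\]
for $c=2w-1,2w-2,\dots,w$. A robot that held $m$ reacts first at $c=m+w$. It then holds $f(m)<w$ and does not react again.

We can also simulate a step of a machine with $S'\le w/4$ states that reads a prescribed cell $A+a$. Let the robot hold the current state. For $m_0=0,\dots,S'-1$, execute $\Probe(a-m_0;0,2S')$ and then apply the following function. For $b\in\{0,1\}$, it sends $m_0+2S'b$ to $S'$ plus the successor of state $m_0$ on input $b$. It reduces all other values modulo $2S'$. Thus the robot is updated exactly once, when $m_0$ is its state, and at that moment it has read cell $A+a$. A final turn by $-S'$ completes the step.

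\para{Running the test.} Call $j\in\{1,\dots,M-1\}$ \emph{suitable} if the cells $A-1-j'q$ are free for all $0\le j'\le j$, and $T$ accepts the direction of $A-1-jq$. That cell then belongs to the free run preceding $A$. A machine with $O(MS)$ states and steps finds the first suitable $j$, reading cells at predetermined offsets from $A$. We simulate it and leave the robot holding $M-1-j$, or $M$ if no $j$ is suitable.

Next, repeat $\turn{-q}{-1}$ exactly $M$ times. A robot holding $M$ returns to $A$. A robot holding $M-1-j$ reaches $A-1$ after $M-j$ cycles and then jumps through free cells to $A-1-jq$.

\para{The complete word.} Repeat everything so far $M$ times. There are fewer than $n$ anchors. The robot visits them in turn until it meets one with a suitable $j$, and from then on every repetition ends at the same cell. Finish with $q$ copies of $\turn10$ and one $\turn{-q}0$. A robot at $A-1-jq$ with $j\ge1$ returns to that cell, and a robot on an anchor stays there. A robot with no anchor has no $q+1$ consecutive free cells, so it ends parked, whatever happened to it earlier.

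Finally, a free interval of length $6\pi/M$ contains $3q$ consecutive cells. They lie in the run preceding some anchor $A$ and include a cell $A-1-jq$ with $1\le j<M$. If the interval is accepted, this $j$ is suitable.
\end{proof}

\section{Dispersion of $n$ robots}\label{sec:disperse}
Let $K$ be a sufficiently large integer, and suppose that both $n$ and the initial diameter are at most $K$. Asymptotic notation refers to $K\to\infty$ and is uniform over such states. Let $o$ be the initial center of one robot, and put
\begin{gather*}
L=K^5,\qquad \gamma=\frac{\pi}{6L},\qquad B=\lceil4/\gamma^3\rceil,\\
Q=K^{17},\qquad \sigma=K^{-7},\qquad \Lambda=K^{50}.
\end{gather*}
All tests in this section use $M$ samples, where $M$ is the power of two in $[K^{60},2K^{60})$.

We remove the occlusions in $K$ \emph{phases}. Each phase loosens the cluster and then launches at least one robot to a distant circle, as long as the cluster has two or more robots. We divide the robots into a \emph{core}, initially everyone, and \emph{satellites}. Except during launches, the following invariant holds.

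\para{Invariant.} Every core robot is within $Q/2$ of $o$. Every satellite $i$ is within $Q/2$ of a point $o+\Lambda e(\beta_i)$, and the angles $\beta_i$ are pairwise at least $\sigma/2$ apart.

\subsection{Loosening the core}
Core robots occupy arcs of length at least $2/Q$ for one another. All other pairs are at distance at least $\sigma\Lambda/4$, and occupy \emph{thin} arcs of length $O(K^{-43})$. A \emph{gap} of a core robot is a maximal arc of directions not occupied by other core robots. For a free direction $\beta$, let $a_-$ and $a_+$ be the angles from $\beta$ to the two ends of its gap.

A test can estimate $a_\pm$ by scanning away from $\beta$ until it finds a run of occupied samples that spans an angle of $1/Q$. Every core arc contains such a run, while the thin arcs contain only $O(K^{-42}M)$ samples in total. The start of the first run therefore gives $a_\pm$ with error $O(K^{-42})$. A satellite, or a robot alone in the core, finds no such run, and the test then rejects. We obtain a test $T_\alpha$ of polynomial size that, for a core of at least two robots, accepts a free direction of a core robot
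\begin{itemize}
\item only if $a_\pm\ge\alpha$ and $|a_+-a_-|\le2\gamma$;
\item whenever $a_\pm\ge\alpha+\gamma$ and $|a_+-a_-|\le\gamma$.
\end{itemize}

Let $\alpha_k=\pi/3+(k+1)\gamma$. A \emph{round of level $k$} is $\Aim(T_{\alpha_k})$ followed by $\Step(\gamma)$. A robot that moves in this round heads within $\gamma$ of the bisector of a gap longer than $2\pi/3$. Conversely, a robot with a gap of half-width at least $\alpha_k+2\gamma$ does move. Indeed, after the thin arcs are deleted from the directions within $\gamma/2$ of its bisector, an interval longer than $6\pi/M$ remains.

\emph{Loosening} consists of levels $k=1,\dots,L-1$ in this order, each with $48B$ rounds. A robot travels $O(K^{15})$ during one loosening, so $K$ loosenings keep the core within $Q/2$ of $o$. Satellites do not move.

\begin{lemma}\label{lem:loosen}
Suppose that the core has at least two robots. Then no robot is blocked during loosening, and at its end some core robot has a gap of half-width at least $\pi/2+3\gamma$.
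\end{lemma}

\begin{proof}
Only core robots are considered in this proof.

\para{Robots that travel become isolated.} For $0\le k<L$ define $\mu_k$ by $\psi(\mu_k)=\pi/6-k\gamma$. Then $\mu_0=2$ and $\mu_k\le2/\gamma$, and differentiating $1/\sin\psi$ gives $\mu_k-\mu_{k-1}>2\gamma$.

At level $k$, let robot $i$ move and let robot $j$ be at distance at most $\mu_k$ from it. The angle between the heading of $i$ and $z_j-z_i$ is at least $\alpha_k+\psi(\mu_k)=\pi/2+\gamma$. Hence a distance of at most $\mu_k$ does not decrease in this round. It grows by at least $\gamma\sin\gamma\ge\gamma^2/2$ if either robot moves. A distance above $\mu_k$ stays above $\mu_{k-1}$. In particular, nobody is blocked. Since $B\gamma^2/2\ge2/\gamma$, we also obtain the following.
\begin{enumerate}
\item[(a)] A robot that has moved in $B$ rounds since the start of level $k$ is at distance at least $\mu_{k-1}$ from all others.
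\end{enumerate}

\para{The induction.} Let $\Delta_k$ be the diameter at the start of level $k$, and $\Delta_L$ the final diameter. We prove by induction that
\begin{equation}\label{eq:growth}
\Delta_{k+1}\ge\Delta_k+3B\gamma\qquad(1\le k<L).
\end{equation}
Assume~\eqref{eq:growth} for the levels before $k$. Consider the start of a round of level $k$, or the final state if $k=L$. Call a pair \emph{long} if its distance is at least $\Delta_k-B\gamma$. Call a robot \emph{sharp} if its center is a vertex of the convex hull of the centers with exterior angle at least $10\gamma$. The ends of a segment have exterior angle $\pi$.
\begin{enumerate}
\item[(b)] In a long pair of sharp robots, one has a gap of half-width at least $\alpha_k+2\gamma$.
\end{enumerate}
To see this for $k\ge2$, note that the distance of the pair has grown by at least $2B\gamma$ since level $k-1$ began. One of the two robots has therefore moved in $B$ rounds. By (a), all arcs it sees have half-width at most $\pi/6-(k-2)\gamma$. For $k=1$ this bound holds trivially. All other centers lie at an angle of at least $\pi/2+5\gamma$ from the outward bisector at a sharp vertex. Subtracting gives a gap of half-width at least $\pi/3+(k+3)\gamma$, which proves (b).

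Let $\Delta\ge\Delta_k$ be the current diameter and put $\phi=20K\gamma$. Let $I$ be the arc of unit vectors within angle $\phi$ of a vector that realizes the diameter. For $\nu\in I$ consider the width
\[
W(\nu)=\max_{i,j}\,(z_i-z_j)\cdot\nu\ \ge\ \Delta-\Delta\phi^2/2 .
\]
Since $\Delta\phi^2\le Q\phi^2=O(K^9)$ and $B\gamma\ge K^{10}$, a maximizing pair is long. A vertex is extreme for a set of directions whose measure is its exterior angle. So the maximizing pair consists of sharp robots for all $\nu$ outside a set of measure $2K\cdot10\gamma$, which is half the length of $I$. For $k=L$, statement (b) now proves the lemma, because $\alpha_L+2\gamma=\pi/2+3\gamma$. It remains to prove~\eqref{eq:growth} when $k<L$.

\para{Widths do not decrease.} Keep $\Delta$ and $I$ fixed for a \emph{block} of $N=\lceil6\Delta\phi^2/\gamma\rceil$ rounds, or until the level ends. Put $\lambda=N\gamma$, so that $\lambda=o(\Delta)$ and $\lambda=O(K^9)$. In any round of the block, let $(i,j)$ be a maximizing pair for some $\nu\in I$. Then
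\[
(z_i-z_j)\cdot\nu\ge\Delta\cos\phi-2\lambda,\qquad |z_i-z_j|\le\Delta+2\lambda .
\]
Measure directions at $i$ from $\nu$. The direction of $z_j$ is $\pi+o(1)$. All other centers have directions in $[\pi/2,3\pi/2]$, so one gap of $i$ contains $(-\pi/3,\pi/3)$. Any other gap lies in $[\pi/2,3\pi/2]$ and misses the direction of $z_j$. Its length is at most $\pi/2+o(1)$, which is too small to be used.

Thus, if $i$ moves, it uses the gap containing $\nu$. This gap extends between $\pi/3$ and $\pi+o(1)$ to each side, so its bisector is within $\pi/3+o(1)$ of $\nu$. Robot $i$ therefore advances by at least $\gamma/3$ along $\nu$. The same holds for $j$ and $-\nu$. Hence $W(\nu)$ does not decrease, and it grows by at least $\gamma/3$ if $i$ or $j$ moves. As a block may start at any round, the diameter never decreases from one round to the next. This justifies the assumption $\Delta\ge\Delta_k$.

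\para{The diameter grows.} Since the widths do not decrease, maximizing pairs remain long throughout the block. By (b), in each round $W(\nu)$ grows by at least $\gamma/3$ on at least half of $I$. Averaging over $I$, the diameter after a complete block is at least
\[
\Delta-\Delta\phi^2/2+\lambda/6\ \ge\ \Delta+\lambda/12 .
\]
Divide the level into consecutive blocks, of which only the last may be incomplete. The total growth is at least $(48B\gamma-O(K^9))/12\ge3B\gamma$.
\end{proof}

\subsection{Launching robots}
Call a configuration \emph{open} if the centers are in convex position, all distances are at least $K^{42}$, and every triangle of centers has all its angles at least $K^{-8}$.

\begin{lemma}\label{lem:open}
There is a word of length $K^{O(1)}$ that takes every state with $n\le K$ and diameter at most $K$ to an open configuration within distance $2\Lambda$ of $o$.
\end{lemma}

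\begin{proof}
After loosening, we apply Lemma~\ref{lem:aim} to a test that again rejects at satellites and at a lone core robot. At the other robots it accepts a free direction $\beta$
\begin{itemize}
\item only if $a_\pm\ge\pi/2+\gamma$ and $[\beta-\sigma,\beta+\sigma]$ is free;
\item whenever $a_\pm\ge\pi/2+2\gamma$ and $[\beta-2\sigma,\beta+2\sigma]$ is free.
\end{itemize}
Such a test exists because every occupied arc is longer than the spacing of the samples. The robot given by Lemma~\ref{lem:loosen} has an interval of length $2\gamma$ on which $a_\pm\ge\pi/2+2\gamma$. The thin arcs exclude at most $K$ subintervals, of total length $O(K\sigma)=o(\gamma)$. So this robot ends aimed.

\para{The flight.} Put $\eta=2\pi/M$ and $\ell=\Lambda/\lceil\Lambda/\eta\rceil\le\eta$. Repeat
\[
\Step(\ell),\quad\turn\eta0,\quad\turn{-2\eta}0,\quad\turn\eta0
\]
exactly $\Lambda/\ell$ times. The three turns examine the directions $\theta$, $\theta+\eta$ and $\theta-\eta$. The robot stops at the first occupied one, and returns to $\theta$ if there is none. We show by induction that parked robots stay in place while aimed robots drive straight.

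A parked robot faces the arc of some disc, and this arc has length at least $2/(3\Lambda)>4\eta$. When the disc moves by $\ell$, its bearing and its half-width each change by at most $\ell/2$. One of $\theta\pm\eta$ was at least $\eta$ inside both ends of the arc, so it is still occupied. The robot is therefore parked again before the next step.

For an aimed robot $i$, all other core discs start strictly behind the line through $z_i$ perpendicular to its heading. They remain behind it, since none is faster than $i$. The satellites stand still, far away and outside the cone of half-angle $\sigma$ in which $i$ travels. So $i$ is never blocked and always reads $0$.

The aimed robots become satellites, with their headings as the angles $\beta_i$. If $i$ and $j$ are launched together, their headings make angles of at least $\pi/2+\gamma$ and at most $\pi/2-\gamma$ with the initial vector $z_j-z_i$. They thus differ by at least $2\gamma$. An older satellite $j$ was seen in direction $\beta_j+O(Q/\Lambda)$, so $\beta_j$ is at least $\sigma/2$ away from each new angle. The invariant is preserved.

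\para{The last robot.} After $K$ phases the core has at most one robot, and all arcs are thin. Let $g$ denote the length of a robot's longest free arc. We perform one more launch, with a test that accepts $\beta$
\begin{itemize}
\item only if $g<\pi+\sigma/4$ and $[\beta-\sigma,\beta+\sigma]$ is free;
\item whenever $g\le\pi+\sigma/8$ and $[\beta-2\sigma,\beta+2\sigma]$ is free.
\end{itemize}
Replacing the robots by the ideal points $o$ and $o+\Lambda e(\beta_i)$ changes each bearing by $O(Q/(\sigma\Lambda))=o(\sigma)$. Every satellite therefore has $g\ge\pi+\sigma/2-o(\sigma)$ and stays. A remaining core robot either becomes a satellite or has $g>\pi+\sigma/8$. In the second case all the $\beta_i$ lie in an arc shorter than $\pi-\sigma/9$. In every case the ideal points are in convex position, and their triangles have all angles at least $\sigma/18$. The actual configuration is therefore open.
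\end{proof}

\section{Aggregation for any number of robots}
\subsection{From an open configuration to a target}
In an open configuration the robots can aim as if they had a map. The arcs seen by a robot have length $O(K^{-42})$ and are at least $K^{-9}$ apart. Starting after the unique free arc longer than $\pi$, they appear in the counterclockwise order of the polygon. An arc with midpoint $\beta$ and half-width $\psi$ places a robot at the relative position $e(\beta)/\sin\psi$.

Suppose that the diameter is at most $3H$, where $H\ge K^{100}$. A test with $M$ samples can count the robots. It can also recover the position of any of them, with error $O(H^2/M)$, in a bounded number of passes. It can therefore evaluate a formula with a bounded number of nested sums and maxima over the robots while storing $O(\log M)$ bits.

Each formula below prescribes a direction independently of the coordinate frame, and has a Lipschitz constant $K^{O(1)}$ near the configurations in question. Take $M$ to be a power of two exceeding a large fixed power of $H$, and accept the directions close to the computed one. By Lemma~\ref{lem:aim}, a word of length $H^{O(1)}$ aims every robot within $O(K^{-42})$ of its prescribed direction. The error can be reduced to $H^{-2}$ when the $H^{-2}$-neighborhoods of the prescribed directions are free.

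Let $\omega=e(2\pi/n)$ and $\kappa=K^{-5}$. Call a target $(p_0,\dots,p_{n-1})$ \emph{admissible} if $|p_k|\le K$ and, for all $j\ne k$,
\begin{equation}\label{eq:adm}
|p_j-p_k|\ge2+\kappa,\qquad (p_j-p_k)\cdot(\omega^j-\omega^k)\ge0 .
\end{equation}
Call it \emph{regular} if $p_k=p_0\omega^k$ for all $k$.

\begin{lemma}\label{lem:form}
Fix $H\ge K^{100}$ and an admissible target for each $2\le n\le K$. There is a word of length $H^{O(1)}$, consisting of three aimings, each followed by an unconditional straight move of length $H$, with the following property. Start from a configuration given by Lemma~\ref{lem:open}. Suppose that
\begin{enumerate}
\item[(i)] the target is regular, or
\item[(ii)] $n\ge3$, and after the first move one side of the polygon exceeds every other side by at least $K^2\Lambda$.
\end{enumerate}
Then no robots touch during the word. Up to a rigid motion, robot $k$ ends at $p_k+O(K^{-38})$ with heading vector $\omega^k+O(K^{-40})$. The first aiming does not depend on $H$.
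\end{lemma}

\begin{proof}
Label the centers $z_k$ counterclockwise, with $z_{k+n}=z_k$.

\para{First move: a nearly regular polygon.} For $j<k<j+n$, let $\chi_{jk}\in\mathbb R$ be the angle of $z_k-z_j$. By convexity these angles can be chosen nondecreasing in both indices, with $\chi_{k,j+n}=\chi_{jk}+\pi$. Put
\[
\xi_{jk}=\chi_{jk}-\frac{\pi(j+k)}n-\frac\pi2,\qquad
\varphi=\frac{\max\xi+\min\xi}2 .
\]
Robot $k$ aims at $\varphi+2\pi k/n$ and drives forward by $H$. Shifting the labels by one shifts $\varphi$ by $2\pi/n$, so the robots need not agree on label $0$. The aiming can be built with $K^{100}$ in place of $H$.

We claim that $\xi_{jk}-\xi_{j'k'}\le2\pi-4\pi/n$ for any two pairs. The value $\xi_{j'k'}$ is unchanged by $(j',k')\mapsto(k',j'+n)$. We may thus take $(j',k')$ to be the first pair in its orbit with $j'\ge j$ and $k'\ge k$. Its predecessor is $(k'-n,j')$, so $k'<j+n$ or $j'<k$. In both cases $j'+k'\le j+k+2n-4$. Together with $\chi_{jk}\le\chi_{j'k'}$, this proves the claim.

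It follows that $|\xi_{jk}-\varphi|\le\pi-2\pi/n$. The left side is the angle between $z_k-z_j$ and $e(\varphi)(\omega^k-\omega^j)$. The actual heading vectors are $v_k=e(\varphi)\omega^k+O(K^{-42})$, so the angle between $z_k-z_j$ and $v_k-v_j$ is at most $\pi-\pi/n$. The distance of the pair thus stays at least $|z_k-z_j|\sin(\pi/n)>2$. From now on $z_k$ denotes the position after this move, so that
\begin{equation}\label{eq:round}
z_k=o+Hv_k+O(\Lambda).
\end{equation}

\para{Center and phase.} Assume that $n\ge3$. For points $y_0,\dots,y_{n-1}$, let $\zeta(y)$ be the unit vector along $\sum_ky_k\omega^{-k}$. Let $c(y)$ be the average over $k$ of the point at distance $H$ from both $y_k$ and $y_{k+1}$ on the inner side of that edge. Suppose that $y_k=c_0+H\nu_k+O(d)$, with unit vectors $\nu_k=\zeta_0\omega^k+O(K^{-40})$ and $d\le K^{-40}H$. Then
\begin{equation}\label{eq:center}
c(y)=c_0+O(Kd),\qquad\zeta(y)=\zeta_0+O(K^{-40}).
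\end{equation}
The second estimate is immediate. For the first, each averaged point equals $c_0$ when $d=0$. It is the intersection of two circles that cross at an angle close to $2\pi/n$, so it moves by $O(nd)$ when their centers move by $O(d)$.

In case (i) the destinations defined below do not depend on the choice of label $0$. In case (ii) the robots label the longest side $z_0z_1$.

\para{Second move: equal distances to the destinations.} Put $c=c(z)$ and $t_k=c+\zeta(z)e(\pi/3)p_k$. By~\eqref{eq:round} and~\eqref{eq:center}, $t_k=o+O(K\Lambda)$. Of the two points at distance $H$ from both $z_k$ and $t_k$, robot $k$ selects the one on the counterclockwise side. It faces directly away from this point and drives backward by $H$. The prescribed heading is close to $e(-\pi/3)v_k$, which points out of the polygon, so the aiming error is at most $H^{-2}$. The new position $z'_k$ satisfies
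\begin{equation}\label{eq:second}
\begin{aligned}
z'_k&=o+He(\pi/3)v_k+O(K\Lambda),\\
|z'_k-t_k|&=H+O(1/H).
\end{aligned}
\end{equation}
During the move the positions are $o+H(1+s\,e(2\pi/3))v_k+O(K\Lambda)$ for $0\le s\le1$. The factor in parentheses has modulus at least $\sqrt3/2$, so no robots touch. The final side lengths differ from the previous ones by $O(K\Lambda)$. In case (ii) the robots therefore recover the same labels.

\para{Third move: arrival.} The robots have forgotten the points $t_k$, but they can reconstruct them. Put $\zeta'=\zeta(z')$, which equals $\zeta(z)e(\pi/3)+O(K^{-40})$. By~\eqref{eq:second}, the points $z'_k-\zeta'p_k$ are at distance $H+O(K^{-39})$ from $c$, in directions $\zeta'\omega^k+O(K^{-40})$. By~\eqref{eq:center}, the center $c'=c(z'-\zeta'p)$ equals $c+O(K^{-38})$. Hence
\[
t'_k:=c'+\zeta'p_k=t_k+O(K^{-38}).
\]
Robot $k$ faces away from $t'_k$, again with error at most $H^{-2}$, and drives backward by $H$. Its heading vector is $\zeta'\omega^k+O(K^{-40})$. When a distance $s$ remains to be driven, the vector between robots $j$ and $k$ is $\zeta'$ times
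\[
(p_j-p_k)+s(\omega^j-\omega^k)+O(K^{-38}+sK^{-40}).
\]
By~\eqref{eq:adm}, the sum of the first two terms has length at least $\max\{2+\kappa,\,4s/K\}$. The relative error is thus $O(K^{-38})$, and the distance stays above $2$. Setting $s=0$ gives the final positions.

For $n=2$, define $c(y)$ to be the midpoint. The argument applies with $K^{-42}H$ in place of $\Lambda$, except that the estimate of $c'$ has a different reason. Here $p_1=-p_0$, so the prescribed second move commutes with the half-turn that exchanges the robots. It preserves the midpoint, and hence $c'=c+O(1/H)$.
\end{proof}

\subsection{The aggregating schedule}
We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
For every cycle length $\tau>0$ there are a schedule and a constant $C$ with the following property. For every $n\ge2$ and every initial state of diameter $D$, the swarm is aggregated at some time $t\le C(n+D)^C$. Moreover, the fraction of $[0,t]$ during which it is aggregated tends to $1$ as $t\to\infty$.

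For every $K\ge2$ there is also a word of length $K^{O(1)}$ at whose end every swarm with $n,D\le K$ is aggregated.
\end{theorem}

\begin{proof}
We begin with the last statement, for which we may assume that $K$ is large. Apply Lemma~\ref{lem:open}, and then Lemma~\ref{lem:form} with $H=K^{100}$ and
\[
p_k=\frac{2+\kappa}{2\sin(\pi/n)}\,\omega^k .
\]
These targets are regular and admissible. Up to errors $O(K^{-38})$, the robots now form a regular polygon of side $2+\kappa$ and face outward.

\para{Closing the ring.} All robots turn by $5\pi/8$ and are told to drive forward by $K^{-2}$. Throughout this drive, up to errors $O(K^{-2})$, the heading of robot $k$ makes the angle $|\pi/n-\pi/8|$ with the direction to robot $k+1$. It makes the angle $\pi-\pi/n-\pi/8$ with the direction to robot $k-1$. For $n\ge3$ the latter angle is at least $13\pi/24$, and robots that are not neighbors stay at distance at least $2\sqrt2-o(1)$. So robot $k$ can only be slowed by robot $k+1$. This is trivially true for $n=2$ as well.

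Let $P=\sum_{k=0}^{n-1}|z_{k+1}-z_k|\ge2n$. Each unit of distance driven by any robot decreases $P$ by
\[
2\sin(\pi/n)\sin(\pi/8)+O(K^{-2})\ \ge\ 1/K .
\]
While $P>2n$, some robot does not touch its successor and drives at the commanded speed. If this lasted for the whole drive, $P$ would fall by at least $K^{-3}$. But initially $P=2n+O(K^{-4})$. Hence $P$ reaches $2n$ and stays there, and every robot touches its successor.

\para{Unknown size and diameter.} Let $K_1$ be a large constant, and let \emph{stage} $j$ be the word above for $K=K_j$. Let $\ell_j$ be the sum of the lengths of all drive commands in stages $1,\dots,j$, and put
\[
K_{j+1}=2K_j+\lceil4\ell_j\rceil .
\]
Whatever happens in the first $j$ stages, the diameter afterwards is at most $D+2\ell_j\le D+K_{j+1}/2$. So every stage with $K_j\ge2(n+D)$ starts within its bounds and ends in an aggregated state. Since $K_{j+1}$ is polynomial in $K_j$, the first such stage has $K_j$ polynomial in $n+D$.

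If stage $j$ has $N_j$ cycles, precede it with $jN_j$ cycles of standing still. The time bound remains polynomial. Apart from a finite initial period, the swarm is aggregated during all these pauses. The claim about the fraction of time follows from $\sum_{i\le j}N_i\big/\sum_{i\le j}iN_i\to0$.
\end{proof}

\section{Arbitrary shapes from almost all states}
The ring in Theorem~\ref{thm:main} is forced by symmetry, as in the pattern formation theory of Suzuki and Yamashita~\cite{suzuki}. Robots that start on a regular polygon and face outward receive identical readings. If collisions treat them alike, they remain on a regular polygon under any deterministic controller, however powerful. We now show that all obstructions to forming other shapes are confined to a set of measure zero.

\begin{theorem}\label{thm:shape}
Fix $\tau>0$. For each $n\ge2$, let $P_n$ be a set of $n$ points at mutual distances at least $2$. There are a schedule and times $t_1<t_2<\cdots$ with the following property. For every $n$, all initial positions and Lebesgue almost all initial headings, the distance from the set of centers at time $t_j$ to the nearest rigid copy of $P_n$ tends to $0$.
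\end{theorem}

\begin{proof}
Center $P_n$ at its centroid, and label its points so as to maximize $\sum_kp_k\cdot\omega^k$. Exchanging two labels cannot increase this sum, which gives the second inequality in~\eqref{eq:adm}. After scaling by $1+\kappa/2$, the target is admissible for all large $K$. For $n=2$ it is regular.

Build stages as in Theorem~\ref{thm:main}, with these targets and without closing the ring. If a target is not yet admissible at some stage, use the regular polygon in its place. All changes of heading are dyadic multiples of $2\pi$. There is thus an integer $G_j$ such that all changes up to the first move of Lemma~\ref{lem:form} in stage $j$ are multiples of $2\pi/G_j$. It is determined before $H$ is chosen for that stage, and we take $H=K_j^{100}G_j$. Let $t_j$ be the end of stage $j$. It suffices to show that, for $n\ge3$ and almost all initial headings, condition (ii) of Lemma~\ref{lem:form} holds in all late stages.

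Let the vector $\theta^0$ of initial headings be uniformly distributed. For each nonzero $a\in\{-2,\dots,2\}^n$, the angle $a\cdot\theta^0$ is uniform on the circle. It lies within $1/(K_jG_j)$ of $(2\pi/G_j)\mathbb Z$ with probability $1/(\pi K_j)$. These probabilities are summable in $j$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur.

Fix such a $\theta^0$ and a late stage $j$. Let $g_k$ be the angle from $v_k$ to $v_{k+1}$ in~\eqref{eq:round}. Collisions do not change headings, so each robot's heading equals its initial heading modulo $2\pi/G_j$. As $n\ge3$, each difference $g_k-g_l$ with $k\ne l$ is congruent to $a\cdot\theta^0$ for one of the vectors $a$ above. Hence
\[
|g_k-g_l|\ge1/(K_jG_j).
\]
Side $k$ of the polygon has length $2H\sin(g_k/2)+O(\Lambda)$, and $0<g_k\le2\pi/3+o(1)$. Any two sides therefore differ in length by at least
\[
\frac{H}{3K_jG_j}-O(\Lambda)=\frac{K_j^{99}}3-O(K_j^{50}),
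\]
which exceeds $K_j^2\Lambda$. This is condition (ii).
\end{proof}

\para{Discussion.} If $P_n$ is a connected patch of the hexagonal packing, Theorem~\ref{thm:shape} gives compact aggregation for every positive padding. The theorem makes no claim about time, since the initial headings may be arbitrarily close to a symmetric choice.

Both theorems use the control cycle. Lemma~\ref{lem:aim} needs a robot to complete a small turn according to the reading taken at its start. The cycle may be arbitrarily short, but we do not treat wheels that respond to the sensor instantaneously. The proofs also rely on exact turns and on simultaneous switching.

\section{Future Work}
No constant schedule aggregates all swarms~\cite{steinberg}, whereas an aperiodic one does. The natural remaining question is whether one periodic schedule can work for all $n$, which would reduce the clock to a counter of fixed size. A second question concerns stability. Without bounds on $n$ and $D$, our schedule reopens the ring at every stage, and we do not know whether the swarm can be kept aggregated forever. Finally, it would be valuable to find short schedules that tolerate motion noise and clock drift, so that the guarantee could be carried over to physical robots.

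\end{document}
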